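# Rigidity of Tangential Blindness for Normal Log-Density Taylor Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normal Log-Density Taylor Signature (NLTS) is designed to respond to changes normal to a data manifold rather than changes along it. We ask for which references it ignores every tangential change. For a closed manifold observed under Gaussian noise, this property is rigid. A hypersurface has it at even one noise level only if it is a uniformly sampled round sphere. Over an interval of noise levels, the only curves that have it are uniformly sampled closed helices, and the only examples in codimension two are uniformly sampled isoparametric hypersurfaces of spheres. All of these examples have the property at every noise level, including those without a transitive symmetry group. Small noise does not restore it in general. In any codimension, the top Hessian eigenvalues encode higher-order curvatures, and the standardization in NLTS amplifies their variation to order one.

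## 1 Introduction

A distribution concentrated near a manifold can change by moving off the manifold or by redistributing mass along it. NLTS (Anonymous, 2027) aims to separate these cases. It maps each sample to the leading eigenvalues of the reference negative-log-density Hessian and the squared projections of the reference score, and compares the resulting laws. Its authors show that reweighting along the manifold preserves the normal Taylor coefficients at each point. They also note that the law of the signature may still change. This leaves a natural question: *for which references is the NLTS discrepancy zero under every tangential reweighting?*

We call such references *blind*. Symmetry gives examples, since the signature cannot distinguish points related by a rigid motion that preserves the reference. The converse is harder. Blindness constrains only the law of the signature, not its values, and the signature depends nonlinearly on the whole reference. Our contributions are as follows:

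- We classify blind hypersurfaces at any single noise level, with no small-noise assumption (Sec. 3.1; Thm. 1).
- Over an interval of noise levels, we classify blind references in codimension two and blind curves in every codimension. This settles all ambient dimensions up to four. In general, blindness forces uniform sampling and containment in a sphere (Sec. 3.1; Thm. 2).
- We show that blindness does not imply homogeneity (Prop. 2; Sec. 4).
- In every dimension and codimension, we identify the curvatures that the standardized eigenvalue features measure as the noise vanishes. A tangential shift that changes their law keeps a discrepancy bounded away from zero (Sec. 3.2; Thm. 3).

## 2 Preliminaries

### 2.1 Ancillarity and related work

NLTS compares signatures by MMD (Gretton et al., 2012). Anonymous (2027, Props. 5 and 6) characterize invisible alternatives through pushforward laws and construct one for a Gaussian reference. We instead determine the references for which all tangential alternatives are invisible.

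This is a question about ancillary statistics. Fisher's normal-on-the-circle model and other transformation models have exact ancillaries. Fraser et al. (2010) review these and construct approximate ancillaries for general curved models. We know of no earlier classification of the models in which the score norm, or the signature, is exactly ancillary.

Similar geometry arises under other hypotheses. Isoparametric boundaries characterize constant heat flow (Shklover, 2000; Savo, 2018), and we use the idea from that work that heat flow respects an isoparametric family. Measures that give equal mass to equal balls centered on their support lie on spheres when bounded (Kirchheim & Preiss, 2002), and on helices when connected and one-dimensional (Laurain & Petrache, 2019). Our induction for curves follows the pattern familiar from that problem, but the quantity being expanded is a nonlinear posterior average.

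Li & Yao (2026) and Chen et al. (2026) expand smoothed densities and their derivatives near a manifold. Our Lemma 2 is a version of their expansion. Chen et al. locate the normal Hessian eigenvalues at $\sigma^{-2}+O(1)$. Standardization makes the remainder decisive, and Thm. 3 resolves it. Its closest relatives are the local covariance asymptotics for curves of Álvarez-Vizoso et al. (2019) and the flat-limit spectra of Barthelmé & Usevich (2021).

### 2.2 Problem setup: Tangential shifts and blindness

Let $\mathcal M\subset\mathbb R^D$ be a compact, connected, smooth embedded submanifold without boundary, of dimension $d\ge1$. Put $r=D-d$, and let $\bar r$ be the codimension of $\mathcal M$ in its affine hull. Write $\mathrm{II}$ for the second fundamental form, $h=\operatorname{tr}\mathrm{II}$, and $\langle A_\xi u,v\rangle=\langle \mathrm{II}(u,v),\xi\rangle$ for a normal vector $\xi$.

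Let $\mu=q\,d\mathrm{vol}$ be a probability measure on $\mathcal M$ with $q$ smooth and positive. The reference and its *tangential shifts* are
$$P_\sigma=\mu*\mathcal N(0,\sigma^2I),\qquad Q_{\sigma,w}=(w\mu)*\mathcal N(0,\sigma^2I),$$
where $w>0$ is smooth and $\int w\,d\mu=1$. The score of $P_\sigma$ is the target of denoising score matching.

Let $X=Y+\sigma Z$, with $Y\sim\mu$ and $Z\sim\mathcal N(0,I)$ independent. We write $\mathbb P_m$ and $\mathbb E_m$ for conditioning on $Y=m$. Let $\hat y(x)$ and $\Sigma(x)$ be the mean and covariance of $Y$ given $X=x$. Tweedie's formulas give the score and the negative-log-density Hessian:
$$s=\sigma^{-2}(\hat y-x),\qquad H=\sigma^{-2}I-\sigma^{-4}\Sigma .\tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $H$, and let $a_j$ be the coordinates of $s$ in a corresponding orthonormal eigenbasis. For $0\le k\le D$, the signature is
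$$S_k=\Big[\lambda_1,\dots,\lambda_k,\ a_1^2,\dots,a_k^2,\ |s|^2-\sum_{j\le k}a_j^2\Big].$$
In a repeated eigenspace, we take the first basis vector along the projection of $s$. Then $S_k$ is unchanged by $(s,H)\mapsto(Os,OHO^\top)$ for orthogonal $O$. Only Prop. 2 uses this convention.

Each coordinate is standardized by its mean and standard deviation under $P_\sigma$, with unit scale for constant coordinates. The discrepancy $\mathcal D_k(P_\sigma,Q)$ is the squared MMD between the two laws of the standardized signature. The kernel is fixed, bounded, continuous and characteristic; a multiscale RBF kernel is an example.

**Definition.** Fix $k$. The measure $\mu$ is *blind at $\sigma$* if $\mathcal D_k(P_\sigma,Q_{\sigma,w})=0$ for every $w$.

A hypersurface of a round sphere is *isoparametric* if its principal curvatures in that sphere are constant. A *closed helix* is a closed curve $t\mapsto b+e^{t\Omega}v$ with $\Omega$ skew-symmetric.

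## 3 Results

Sec. 3.1 treats exact blindness. Sec. 3.2 describes how it fails at small noise. For every $k$, the signature determines the length of the denoising residual,
$$R(x):=|x-\hat y(x)|=\sigma^2|s(x)|.$$
All necessary conditions in Sec. 3.1 come from this one scalar.

### 3.1 Exact blindness

Call a statistic *ancillary* if its law under $\mathbb P_m$ does not depend on $m\in\mathcal M$.

**Proposition 1 (Blindness is ancillarity).** *The measure $\mu$ is blind at $\sigma$ if and only if $S_k(X)$ is ancillary. In that case $R(X)$ is ancillary.*

We first give sufficient conditions.

**Proposition 2 (Exactly selective references).** *Let $q$ be constant. Suppose that $\mathcal M$ is an orbit of a compact group of rigid motions, or an isoparametric hypersurface of a round sphere in an affine subspace. Then $\mu$ is blind for every $\sigma$ and $k$. Moreover, $\mathcal D_k(P_\sigma,Q_{\sigma',w})>0$ for every $w$ and every noise level $\sigma'\ne\sigma$.*

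Both proofs are in App. A.2. For hypersurfaces, one noise level suffices for the converse.

**Theorem 1 (Single-scale rigidity).** *Let $\bar r=1$, and fix any $\sigma>0$ and any $k$. Then $\mu$ is blind at $\sigma$ if and only if it is the uniform measure on a round sphere.*

The proof is in App. A.3. It recovers convexity, Gauss curvature and the density from successively finer features of the tail of $R$.

**Theorem 2 (Multiscale rigidity).** *Fix any $k$. Suppose that the set of noise levels at which $\mu$ is blind has a limit point in $(0,\infty)$. Then:*

*(a) $q$ is constant and $\mathcal M$ lies on a sphere;*

*(b) if $\bar r=2$, then $\mathcal M$ is an isoparametric hypersurface of a round sphere in its affine hull;*

*(c) if $d=1$, then $\mathcal M$ is a closed helix.*

The proof is in App. A.5. With Prop. 2, this gives a dichotomy whenever $\bar r\le2$ or $d=1$. The listed references are blind at all noise levels. Every other reference has a detectable tangential shift at each noise level outside a discrete set. The list does not depend on $k$.

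### 3.2 Tangential response at small noise

The normalized score energy $\sigma^2|s|^2=R^2/\sigma^2$ depends only weakly on position.

**Proposition 3 (Response of the score energy).** *Let $c=|h|^2-\frac32|\mathrm{II}|^2$, with the Hilbert–Schmidt norm. As $\sigma\to0$,*
$$\mathbb E_m\frac{R^2}{\sigma^2}=r+\sigma^2\big(c+|\nabla\log q|^2\big)(m)+O(\sigma^3),\qquad \operatorname{Var}_m\frac{R^2}{\sigma^2}=2r+4\sigma^2c(m)+O(\sigma^3).$$

The proof is in App. A.4. The eigenvalue features behave differently, because standardization removes their common leading term.

**Higher-order curvatures.** Let $O^i_m$ be the span of the derivatives of orders $1,\dots,i$ of a parametrization at $m$, with $O^0_m=0$. Let $\mathcal M^\circ$ be the set on which every $\dim O^i_m$ takes its maximal value. We assume:

**(O)** $\mathcal M^\circ$ has full measure, and $O^n_m=\mathbb R^D$ on $\mathcal M^\circ$ for some $n$.

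This holds for every real-analytic $\mathcal M$ with affine hull $\mathbb R^D$. On $\mathcal M^\circ$, the $i$-th fundamental form $\mathrm{II}_i$ is the $i$-th derivative of the parametrization, projected to $N^i=O^i\ominus O^{i-1}$. For an orthonormal tangent basis $(e_a)$, define a positive definite operator on $N^i$ by
$$B_i=\frac1{i!}\sum_{a_1,\dots,a_i}\mathrm{II}_i(e_{a_1},\dots,e_{a_i})\,\mathrm{II}_i(e_{a_1},\dots,e_{a_i})^\top .$$
List the eigenvalues of $B_n$ in increasing order, then those of $B_{n-1}$, and so on down to $B_2$. Call the list $\beta_1,\dots,\beta_r$, and let $n_j$ be the index of the operator that supplies $\beta_j$.

**Theorem 3 (Persistent tangential response).** *Assume (O). For $j\le r$, as $\sigma\to0$,*
$$\sigma^{4-2n_j}\big(\sigma^{-2}-\lambda_j(Y+\sigma Z)\big)\longrightarrow\beta_j(Y)\quad\text{in }L^2.\tag{2}$$
*If $(\beta_j)_{j\le\min(k,r)}$ has different laws under $\mu$ and $w\mu$, then*
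$$\liminf_{\sigma\to0}\mathcal D_k(P_\sigma,Q_{\sigma,w})>0.$$

The proof is in App. A.6. For $k\ge1$, such a $w$ exists unless $\beta_1$ is almost everywhere constant.

Anonymous (2027, Prop. 3) reweight by $w(\pi(X))$, where $\pi$ is the nearest-point projection. Since $|\pi(X)-Y|\le2\sigma|Z|$, that alternative is within $O(\sigma)$ of $Q_{\sigma,w}$ in total variation. Thm. 3 therefore applies to it too.

## 4 Examples

**Ambient dimension at most four.** Here $d=1$ or $\bar r\le2$. The closed isoparametric surfaces of $S^3$ are spheres and product tori (Cecil & Ryan, 2015). Up to rigid motion, the references blind on an interval of noise levels are therefore exactly the uniform measures on:

- round spheres of dimension one, two or three;
- tori $S^1(a)\times S^1(b)\subset\mathbb C^2$;
- curves $t\mapsto(ae^{int},be^{in't})\in\mathbb C^2$ with integer frequencies.

**Blindness without homogeneity.** Ozeki & Takeuchi (1975) and Ferus et al. (1981) constructed infinitely many isoparametric hypersurfaces that are not group orbits. By Prop. 2, their uniform measures are blind. They contain points that no symmetry relates, yet the full signature $S_D$ has the same law at all of these points.

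**Curves.** For a curve satisfying (O), with Frenet curvatures $\kappa_1,\dots,\kappa_{D-1}$, Eq. (2) reads
$$\lambda_1=\sigma^{-2}-\sigma^{2D-4}\Big(\frac{(\kappa_1\cdots\kappa_{D-1})^2}{D!}+o(1)\Big).$$
When this product varies, the first standardized feature measures position along the curve. A noncircular ellipse in $\mathbb R^2$ is blind at no noise level, by Thm. 1. For $k\ge1$, any shift that changes its mean squared curvature remains detectable as $\sigma\to0$, although the mean normalized score energy changes by only $O(\sigma^2)$.

## 5 Discussion, Limitations, and Conclusion

Features computed along normal directions can still reveal tangential position. Thm. 3 points to a specific cause: dividing a nearly constant eigenvalue by its standard deviation.

**Limitations.** (i) For $d\ge2$ and $\bar r\ge3$, we give necessary conditions and sufficient conditions, but no classification. (ii) Beyond hypersurfaces, we do not exclude isolated blind noise levels. (iii) The exact classifications concern reweighting before isotropic Gaussian noise is added. The synthetic references of Anonymous (2027) are noncompact and fall outside this setting. (iv) We assume exact scores. The terms in Eq. (2) with large $n_j$ can be much smaller than the error of a learned Hessian.

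**Conclusion.** For curves and in codimension at most two, NLTS is exactly selective across noise levels precisely on uniformly sampled closed helices, round spheres and isoparametric hypersurfaces of spheres.

## References

J. Álvarez-Vizoso, R. Arn, M. Kirby, C. Peterson, and B. Draper. Geometry of curves in $\mathbb R^n$ from the local singular value decomposition. *Linear Algebra Appl.*, 571, 2019.

Anonymous. Geometry-selective distribution comparison via normal log-density Taylor signatures. Submitted to ICLR, 2027.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42, 2021.

T. E. Cecil and P. J. Ryan. *Geometry of Hypersurfaces*. Springer, 2015.

J. Chen, R. Li, and Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.

D. Ferus, H. Karcher, and H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 177, 1981.

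A. M. Fraser, D. A. S. Fraser, and A.-M. Staicu. Second order ancillary: A differential view from continuity. *Bernoulli*, 16, 2010.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 57, 2011.

T. A. Ivey and J. M. Landsberg. *Cartan for Beginners*. AMS, 2003.

B. Kirchheim and D. Preiss. Uniformly distributed measures in Euclidean spaces. *Math. Scand.*, 90, 2002.

P. Laurain and M. Petrache. Classification of uniformly distributed measures of dimension 1 in general codimension. arXiv:1905.09601, 2019.

R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

H. F. Münzner. Isoparametrische Hyperflächen in Sphären. *Math. Ann.*, 251, 1980.

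H. Ozeki and M. Takeuchi. On some types of isoparametric hypersurfaces in spheres I. *Tôhoku Math. J.*, 27, 1975.

A. Savo. Geometric rigidity of constant heat flow. *Calc. Var. PDE*, 57, 2018.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

V. E. Shklover. Schiffer problem and isoparametric hypersurfaces. *Rev. Mat. Iberoam.*, 16, 2000.

M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

## A Supplementary theory and proofs

### A.1 Posterior and geometric preliminaries

**Reduction to the affine hull.** Split $x=(x',x'')$ along the affine hull and its orthogonal complement. Then
$$s=(s',-x''/\sigma^2),\qquad H=H'\oplus\sigma^{-2}I,\qquad R^2=R'^2+|x''|^2,\tag{3}$$
where primes denote the quantities computed in the hull. Under $\mathbb P_m$, the vector $X''$ is independent of $X'$, and its law does not depend on $m$. Taking Laplace transforms shows that $R$ is ancillary exactly when $R'$ is. In proving necessity in Thms. 1 and 2, we may thus assume $\bar r=r$.

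**Mean residual.** Since $\nabla\hat y=\Sigma/\sigma^2$, Gaussian integration by parts gives
$$\mathbb E_mR^2=D\sigma^2-2\,\mathbb E_m\operatorname{tr}\Sigma+\mathbb E_m|\hat y-m|^2.\tag{4}$$

**Lemma 1 (Posterior concentration).** *Uniformly in $m\in\mathcal M$, $z\in\mathbb R^D$ and $\sigma\le1$,*
$$\mathbb E\big[|Y-m|^n\mid X=m+\sigma z\big]\le C_n\sigma^n(1+|z|)^n.$$
*For fixed $m$ and $z$, as $\sigma\to0$, the posterior law of $(Y-m)/\sigma$ converges with all moments to $\mathcal N(z_T,I)$ on $T_m\mathcal M$. Here $z_T$ is the tangential part of $z$.*

*Proof.* With $\eta=(y-m)/\sigma$, the posterior is proportional to $e^{z\cdot\eta-|\eta|^2/2}d\mu$. The set $|\eta|\le1$ contributes at least $c\sigma^de^{-|z|}$ to the normalizer. Where $|\eta|\ge4(1+|z|)$, the weight is at most $e^{-|\eta|^2/8-2(1+|z|)^2}$. Since $\mu(|\eta|\le t)\le C\sigma^dt^d$, the bound follows. The limit follows by dominated convergence in a chart rescaled by $\sigma$. □

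In a thin tube around $\mathcal M$, write $x=y+\xi$ with $\xi$ normal at $y$. Define
$$J(x)=\log q(y)-\tfrac12\log\det(I-A_\xi),\qquad \tau(x)=2\,\xi\cdot\nabla J=\operatorname{tr}\big(A_\xi(I-A_\xi)^{-1}\big).$$

**Lemma 2 (Tube expansion).** *Uniformly on a sufficiently thin fixed tube, as $\sigma\to0$,*
$$R^2=|\xi|^2-\sigma^2\tau+\sigma^4|\nabla J|^2+O(\sigma^4|\xi|+\sigma^6).\tag{5}$$

*Proof.* The function $y'\mapsto|x-y'|^2/2$ on $\mathcal M$ has its unique minimum at $y$, with Hessian $I-A_\xi\succ0$. Apply the Morse lemma with $x$ as a parameter. Locally in $x$, it gives
$$e^{|\xi|^2/2\sigma^2}\int e^{-|x-y'|^2/2\sigma^2}d\mu(y')=\int_{\mathbb R^d}e^{-|v|^2/2\sigma^2}b(x,v)\,dv+\text{remainder}.$$
Here $b$ is smooth, compactly supported in $v$, and satisfies $b(x,0)=e^{J(x)}$. The remainder and its $x$-gradient are exponentially small. Expand $b$ in $v$; the linear term integrates to zero. The log density of $P_\sigma$ is thus a constant plus $-|\xi|^2/2\sigma^2+J+O(\sigma^2)$, with the error bounded in $C^1$. Hence $x-\hat y=\xi-\sigma^2\nabla J+O(\sigma^4)$, and squaring gives Eq. (5). □

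### A.2 Proofs of Props. 1 and 2

**Prop. 1.** Standardization is invertible and the kernel is characteristic, so the discrepancy vanishes exactly when the signature laws agree. For a Borel set $B$, the function $u_B(m)=\mathbb P_m(S_k\in B)$ is continuous. Blindness says that $\int u_B(w-1)\,d\mu=0$ for all $B$ and $w$. This holds exactly when every $u_B$ is constant. Finally, $|s|^2$ is the sum of the last $k+1$ coordinates of $S_k$. □

**Prop. 2, orbits.** A rigid motion preserving $\mu$ transforms $(s,H)$ orthogonally, so it preserves $S_k$. If it sends $m$ to $m'$, it sends the law of $X$ under $\mathbb P_m$ to its law under $\mathbb P_{m'}$. Hence $S_k$ is ancillary.

**Prop. 2, isoparametric hypersurfaces.** First let $\mathcal M$ be a hypersurface of the unit sphere of $\mathbb R^D$. We use the following theorem of Münzner (1980; see Cecil & Ryan, 2015, Ch. 3). There is a homogeneous polynomial $F$ of some degree $g$ with
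$$|\nabla F|^2=g^2|x|^{2g-2},\qquad\Delta F=c_0|x|^{g-2},$$
where $c_0=0$ if $g$ is odd. On the unit sphere $|F|\le1$. The level sets $F=t$ with $|t|<1$ are connected hypersurfaces with constant principal curvatures, and $\mathcal M$ is one of them.

Put $\Pi(x)=(|x|^2,F(x))$. By these identities and $x\cdot\nabla F=gF$, the Laplacian of a polynomial in $\Pi$ is a polynomial in $\Pi$. The mean of a polynomial $f$ over a sphere of fixed radius about $x$ is a fixed linear combination of the values $\Delta^jf(x)$, by Pizzetti's formula. For $U$ uniform on the unit sphere, all moments of the bounded vector $\Pi(x+\rho U)$ therefore depend only on $\rho$ and $\Pi(x)$. Integrating over $\rho=\sigma|Z|$ shows that
$$\text{the law of }\Pi(x+\sigma Z)\text{ depends only on }\Pi(x).\tag{6}$$

Let $E_\varepsilon$ be the preimage under $\Pi$ of a disc of radius $\varepsilon$ about the point $\Pi(\mathcal M)$. The Jacobian of $\Pi$ is a nonzero constant on $\mathcal M$. By the coarea formula, the uniform law on $E_\varepsilon$ converges to $\mu$. The density of $P_\sigma$ at $x$ is thus
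$$\lim_{\varepsilon\to0}\frac{\mathbb P(x+\sigma Z\in E_\varepsilon)}{\operatorname{vol}E_\varepsilon}.$$
By Eq. (6), it is a function of $\Pi(x)$.

Consider the full-measure set $F^2<|x|^{2g}$, on which $\Pi$ is a submersion. There the log density is a smooth function of $\Pi$. So $(s,H)$ is built from $x$, $\nabla F$, $\nabla^2F$ and $I$, with coefficients depending only on $\Pi$. We have
$$\nabla^2F\,x=(g-1)\nabla F,\qquad \nabla^2F\,\nabla F=g^2(g-1)|x|^{2g-4}x.$$
Thus $\operatorname{span}(x,\nabla F)$ is invariant under $\nabla^2F$. Both the action on this plane and the Gram matrix of $(x,\nabla F)$ are determined by $\Pi$. On the orthogonal complement, $-\nabla^2F$ is the shape operator of the fiber of $\Pi$ in the direction $\nabla F$. Its eigenvalues are constant on the fiber.

Any two points of a fiber therefore have orthogonally equivalent $(s,H)$. Hence $S_k$ is almost everywhere a function of $\Pi$, and it is ancillary by Eq. (6). In a larger ambient space, Eq. (3) makes $S_k$ a function of $(\Pi(x'),x'')$, which is again ancillary.

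**Prop. 2, change of noise level.** Since $R(x)=|x|+O(1)$, we have $t^{-2}\log Q_{\sigma',w}(R>t)\to-1/(2\sigma'^2)$. The law of the signature thus determines $\sigma'$. □

### A.3 Proof of Thm. 1

Sufficiency follows from Prop. 2. For necessity, rescale so that $\sigma=1$, take $D=d+1$, and assume that $R$ is ancillary. Let $\mathcal K$ be the convex hull of $\mathcal M$.

**Step 1: Convexity.** Since $\hat y\in\mathcal K$, we have $R(x)\ge\operatorname{dist}(x,\mathcal K)$. At $x=\rho\omega$ with $|\omega|=1$, the posterior is proportional to $e^{\rho\omega\cdot y-|y|^2/2}d\mu$. The set on which $\omega\cdot y$ is within $\varepsilon$ of its maximum has $\mu$-mass bounded below, uniformly in $\omega$. Hence $\omega\cdot\hat y\to\max_{\mathcal M}\omega\cdot y$ uniformly as $\rho\to\infty$. Both $R(x)$ and $\operatorname{dist}(x,\mathcal K)$ then equal $\rho-\max_{\mathcal M}\omega\cdot y+o(1)$, so
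$$R(x)-\operatorname{dist}(x,\mathcal K)\to0\quad\text{as }|x|\to\infty.\tag{7}$$

Some $m\in\mathcal M$ lies on $\partial\mathcal K$. A supporting hyperplane there gives $\mathbb P_m(R>t)\ge\mathbb P(Z_1>t)$. Suppose that a ball of radius $\delta$ about some $m'\in\mathcal M$ lies in $\mathcal K$. Then Eq. (7) gives $\mathbb P_{m'}(R>t)\le\mathbb P(|Z|>t+\delta/2)$ for large $t$. These bounds contradict ancillarity, so $\mathcal M\subset\partial\mathcal K$. The boundary $\partial\mathcal K$ is a topological $d$-sphere, and invariance of domain gives $\mathcal M=\partial\mathcal K$.

**Step 2: Gauss curvature.** Let $\nu$ be the outer unit normal, $L=-A_\nu\succeq0$, and $K=\det L$. Exterior points are $x=y+\rho\nu(y)$, with volume element $\det(I+\rho L_y)\,d\rho\,dy$. Fix $m$ with $K(m)>0$. Such points exist, for example a point farthest from the origin.

For $y$ near $m$, the posterior weight of $y'\in\mathcal M$ is
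$$\exp\big(-\rho\,\nu(y)\cdot(y-y')-|y-y'|^2/2\big).$$
The phase $\nu(y)\cdot(y-y')$ is nonnegative and has a nondegenerate zero at $y'=y$. It has no other zero, since $\mathcal M$ would otherwise contain a segment ending at $y$. Laplace's method gives $\hat y\to y$ and $\rho\,\nu(y)\cdot(y-\hat y)\to d/2$ as $\rho\to\infty$. Thus, uniformly for $y$ near $m$,
$$R^2=\rho^2+d+o(1).\tag{8}$$

We now integrate the Gaussian density over $\{R>t\}$, using
$$|x-m|^2=\rho^2+2\rho\,\nu(y)\cdot(y-m)+|y-m|^2.$$
For $y$ outside a neighborhood of $m$, the same segment argument gives $\nu(y)\cdot(y-m)\ge c>0$. By Eq. (7), these points satisfy $|x-m|^2\ge t^2+ct$ when $R>t$ and $t$ is large. They contribute $O(t^De^{-t^2/2-ct/2})$.

Near $m$, substitute $y=\exp_m(v/\sqrt t)$ and $\rho^2=t^2+2u$. Then
$$|x-m|^2-t^2\to2u+\langle L_mv,v\rangle,\qquad t^{-d}\det(I+\rho L_y)\to K(m).$$
By Eq. (8), the condition $R>t$ becomes $u>-d/2+o(1)$. The normalized integrand is bounded by $C(1+|u|)^de^{-u-c|v|^2}$. Dominated convergence yields
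$$\mathbb P_m(R>t)\sim(2\pi)^{-1/2}e^{d/2}\sqrt{K(m)}\;t^{d/2-1}e^{-t^2/2}.$$

So $K$ takes a single value on $\{K>0\}$. By continuity and connectedness, $K$ is a positive constant on $\mathcal M$. The surface area measure of $\mathcal K$ is then that of a ball. A convex body with interior is determined up to translation by this measure (Schneider, 2014, Thm. 8.1.1), so $\mathcal M$ is a sphere.

**Step 3: The density.** Let the sphere have center $0$ and radius $b$, and regard $q$ as a function on the unit sphere. At $x=\rho\omega$, let $\langle\cdot\rangle$ denote averaging over unit vectors $\omega'$ with weight $e^{b\rho\,\omega\cdot\omega'}$. Then $\hat y=b\langle q\omega'\rangle/\langle q\rangle$.

In normal coordinates $v$ at $\omega$, this averaging law is rotation invariant, and $\sqrt{b\rho}\,v$ tends to $\mathcal N(0,I)$ with all moments. Expand $q$ to second order and use $\omega\cdot\omega'=\cos|v|$. This gives
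$$\operatorname{Cov}(\omega\cdot\omega',q)=-\frac{\Delta q(\omega)}{2b^2\rho^2}+o(\rho^{-2}).$$
The component of $\hat y$ orthogonal to $\omega$ is $O(\rho^{-1})$, and changes $R$ by $O(\rho^{-3})$. Therefore, uniformly in $\omega$,
$$R(\rho\omega)=\bar R(\rho)+\frac{f(\omega)+o(1)}{\rho^2},\qquad f=\frac{\Delta q}{2bq},\qquad\bar R(\rho)=\rho-b\langle\omega\cdot\omega'\rangle.$$
Also $\bar R'=1-b^2\operatorname{Var}(\omega\cdot\omega')\to1$. For each $\varepsilon>0$ and large $t$, the event $R>\bar R(t)$ thus lies between the two events $\rho>t-(f(\omega)\pm\varepsilon)/t^2$.

Under $\mathbb P_m$, the density $\chi$ of $|X|$ does not depend on $m$. The joint density of $(\rho,\omega)$ varies by a factor $1+O(1/t)$ over $|\rho-t|=O(t^{-2})$. Given $\rho=t$, the direction $\omega$ concentrates at $m/b$ as $t\to\infty$. It follows that
$$\frac{t^2}{\chi(t)}\Big(\mathbb P_m\big(R>\bar R(t)\big)-\mathbb P_m(|X|>t)\Big)\to f(m/b).$$
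Hence $f$ is constant. Integrating $\Delta q=2bfq$ over the sphere gives $f=0$, so $q$ is constant. □

### A.4 Proof of Prop. 3

Put $m=0$ and split $Z=(U,V)$ into tangent and normal parts. Locally $\mathcal M$ is the graph of $\frac12\mathrm{II}(u,u)+p_3(u)+O(|u|^4)$, with $p_3$ cubic. Remainders below are bounded by the stated power of $\sigma$ times a polynomial in $|Z|$. By Lemma 1, the event that $\sigma Z$ leaves a fixed small ball contributes negligibly.

Minimizing the squared distance from $\sigma Z$ to the graph gives $u=\sigma U+\sigma^2A_VU+O(\sigma^3)$. Consequently,
$$|\xi|^2/\sigma^2=\big|V-\tfrac\sigma2\mathrm{II}(U,U)-\sigma^2p_3(U)\big|^2-\sigma^2|A_VU|^2+O(\sigma^3),$$
$$\tau=\sigma\,h\cdot V+\sigma^2\big(\partial_Uh\cdot V-\tfrac12h\cdot\mathrm{II}(U,U)+\operatorname{tr}A_V^2\big)+O(\sigma^3).$$
Also $\nabla J(m)=\nabla\log q+h/2$. Set $G=\mathrm{II}(U,U)+h$. Eq. (5) becomes
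$$\frac{R^2}{\sigma^2}=|V|^2-\sigma\,V\cdot G+\sigma^2\Big(\tfrac14|G|^2-|A_VU|^2-\operatorname{tr}A_V^2+|\nabla\log q|^2+\ell\Big)+O(\sigma^3),$$
where $\ell$ is odd in $V$. The required Gaussian moments are
$$\mathbb E|G|^2=4|h|^2+2|\mathrm{II}|^2,\qquad\mathbb E\big[|A_VU|^2\mid V\big]=\operatorname{tr}A_V^2,$$
$$\mathbb E\operatorname{tr}A_V^2=|\mathrm{II}|^2,\qquad\operatorname{Cov}(|V|^2,\operatorname{tr}A_V^2)=2|\mathrm{II}|^2.$$
The terms of order $\sigma$ in the mean and variance vanish by parity in $V$. The coefficient of $\sigma^2$ in the mean is $\frac14\mathbb E|G|^2-2|\mathrm{II}|^2+|\nabla\log q|^2=c+|\nabla\log q|^2$. In the variance it is $\mathbb E|G|^2-8|\mathrm{II}|^2=4c$. □

### A.5 Proof of Thm. 2

#### A.5.1 Continuation in the noise level and part (a)

We first show that $R$ is ancillary at every noise level. Guo et al. (2011) study related analyticity of the mean-square error.

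Put $\zeta=\sigma^{-2}$ and $\theta=\zeta x$. Then
$$\hat y=\frac{\int y\,e^{\theta\cdot y-\zeta|y|^2/2}d\mu}{\int e^{\theta\cdot y-\zeta|y|^2/2}d\mu}.$$
Keep $\theta$ real, and let $\zeta$ be complex with $\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|\max_{\mathcal M}|y|^2<\pi/2$. The integrand in the denominator has argument in $(-\pi/4,\pi/4)$. So $\hat y$ is holomorphic in $\zeta$ and bounded uniformly in $\theta$. Consequently
$$\mathbb E_mR^{2n}=(2\pi\zeta)^{-D/2}\int\Big(\sum_i(\theta_i/\zeta-\hat y_i)^2\Big)^ne^{-|\theta|^2/2\zeta+\theta\cdot m-\zeta|m|^2/2}\,d\theta$$
is holomorphic on this domain. By the identity theorem, these moments are independent of $m$ for all $\sigma>0$. They determine the law of $R$, because $R\le\sigma|Z|+\operatorname{diam}\mathcal M$.

As $\sigma\to\infty$, the posterior at $m+\sigma Z$ tends to $\mu$. Eq. (4) and bounded convergence give
$$\mathbb E_mR^2-D\sigma^2\to|m-\mathbb EY|^2-2\operatorname{tr}\operatorname{Cov}Y.$$
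Thus $\mathcal M$ lies on a sphere about $\mathbb EY$.

As $\sigma\to0$, the variance in Prop. 3 shows that $c$ is constant. The mean then shows that $|\nabla\log q|$ is constant. It vanishes at a maximum of $q$, so $q$ is constant. □

#### A.5.2 Part (b)

**A curvature invariant in the tail.** Fix a small $\rho>0$ and let $\sigma\to0$. We claim that
$$\mathbb P_m(R>\rho)\sim(2\pi)^{-r/2}(\rho/\sigma)^{r-2}e^{-\rho^2/2\sigma^2}\,W_m(\rho),\tag{9}$$
where, integrating over unit normals at $m$,
$$W_m(\rho)=\int\det(I-\rho A_\nu)^{1/2}\,e^{-\tau(m+\rho\nu)/2}\,d\nu.$$

The event $|X-m|>2\rho$ is negligible. On its complement, write $x=y+t\nu$, with volume element $\det(I-tA_\nu)\,t^{r-1}dt\,d\nu\,dy$. Substitute $y=\exp_m(\sigma v)$ and $t^2=\rho^2+2\sigma^2u$, identifying normal spaces by a local orthonormal frame. Then
$$\frac{|x-m|^2-\rho^2}{\sigma^2}\to2u+\langle(I-\rho A_\nu)v,v\rangle.$$
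For small $\rho$, the left side is at least $2u+|v|^2/2$. By Eq. (5), the condition $R>\rho$ reads $2u>\tau(x)+O(\sigma^2)$, which bounds $u$ below. Dominated convergence therefore applies. The $v$-integral gives $(2\pi)^{d/2}\det(I-\rho A_\nu)^{-1/2}$ and the $u$-integral gives $e^{-\tau/2}$. This proves Eq. (9). Hence $W_m(\rho)$ does not depend on $m$.

Now let $r=2$. By part (a) and rescaling, $\mathcal M$ is a hypersurface of the unit sphere. Let $\alpha=(\alpha_1,\dots,\alpha_d)$ be its ordered principal curvatures for a unit normal field $\mathbf n$ in the sphere. For $\nu=-m\cos\varphi+\mathbf n\sin\varphi$, the eigenvalues of $A_\nu$ are $\cos\varphi+\alpha_i\sin\varphi$. Thus
$$W_m(\rho)=\int_0^{2\pi}\prod_{i=1}^dG\big(\rho(\cos\varphi+\alpha_i\sin\varphi)\big)\,d\varphi,\qquad G(z)=\sqrt{1-z}\,\exp\Big(-\frac{z}{2(1-z)}\Big).$$

Expand this as $\sum_nc_n(\alpha)\rho^n$. Each $c_n$ is a polynomial of degree at most $n$. Its part of degree $n$ is $\int_0^{2\pi}\sin^n\varphi\,d\varphi$ times the coefficient of $z^n$ in
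$$F_\alpha(z)=\prod_iG(\alpha_iz).$$

**The invariant has finite fibers.** We show that only finitely many $\alpha\in\mathbb C^d$ give any prescribed values to all the $c_n$. Otherwise these $\alpha$ form an infinite complex algebraic set, which is unbounded. Choose a sequence in it with $|\alpha|\to\infty$ and $\alpha/|\alpha|\to a\ne0$.

Dividing $c_n(\alpha)$ by $|\alpha|^n$ shows that every coefficient of $F_a$ of positive even degree vanishes. So $F_a(z)+F_a(-z)=2$ near $0$. The logarithmic derivative of $F_a$ is
$$L(z)=-\frac12\sum_i\Big(\frac{a_i}{1-a_iz}+\frac{a_i}{(1-a_iz)^2}\Big).$$
It has a double pole at $1/a_i$ for each $a_i\ne0$, since the terms with equal $a_i$ add. Differentiating $F_a(z)+F_a(-z)=2$ and eliminating $F_a(-z)$ gives
$$\big(L(z)+L(-z)\big)F_a(z)=2L(-z).$$
The right side is not identically zero, so $F_a$ is rational. But the logarithmic derivative of a rational function has only simple poles. This is a contradiction.

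The continuous map $m\mapsto\alpha(m)$ therefore takes finitely many values. Since $\mathcal M$ is connected, it is constant. □

#### A.5.3 Part (c)

Let $\gamma$ be an arclength parametrization of period $T$, and put $g_{ab}=\gamma^{(a)}\cdot\gamma^{(b)}$ for $a,b\ge1$. We prove by induction that every $g_{nn}$ is constant. This holds for $n=1$. Let $n\ge2$ and assume it for smaller indices.

We have $g_{ab}'=g_{a+1,b}+g_{a,b+1}$. If the entries with $a+b=N$ are constant, those with $a+b=N+1$ agree up to alternating signs. They vanish by symmetry when $N+1$ is odd, and equal a diagonal entry up to sign when $N+1$ is even. Hence all $g_{ab}$ with $a+b<2n$ are constant, and $g_{a,2n-a}=(-1)^{a-n}g_{nn}$.

**Comparing two points.** Fix $t_0,t_1$ and put $\delta=g_{nn}(t_1)-g_{nn}(t_0)$. For $|u|\le T/2\sigma$ and $i\in\{0,1\}$, define
$$\eta_i(u)=\frac{\gamma(t_i+\sigma u)-\gamma(t_i)}\sigma,\qquad\Gamma^i(u,v)=\eta_i(u)\cdot\eta_i(v).$$
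By Taylor's theorem, $E=\Gamma^1-\Gamma^0$ satisfies
$$E(u,v)=\frac{(-1)^{n-1}\delta\,\sigma^{2n-2}}{(2n)!}\big(u^{2n}+v^{2n}-(u-v)^{2n}\big)+O\big(\sigma^{2n-1}(|u|+|v|)^{2n+1}\big).\tag{10}$$

We use Gaussian interpolation, as in Talagrand (2011). For $\theta\in[0,1]$, let $\eta^\theta=(\sqrt{1-\theta}\,\eta_0,\sqrt\theta\,\eta_1)\in\mathbb R^{2D}$. Its Gram kernel is $\Gamma^\theta=\Gamma^0+\theta E$. Given a standard Gaussian $Z\in\mathbb R^{2D}$, draw $u_1,\dots,u_4$ independently with density proportional to $\exp(Z\cdot\eta^\theta-|\eta^\theta|^2/2)$. Write $\mathbb E^\theta$ for the total expectation, and use subscripts $ab$ for evaluation at $(u_a,u_b)$.

Set $f^\theta=3\Gamma^\theta_{12}-\Gamma^\theta_{11}-\Gamma^\theta_{22}$. Since $q$ is constant, Eq. (4) gives
$$\mathbb E_{\gamma(t_i)}R^2/\sigma^2=D+\mathbb E^if^i,\qquad i\in\{0,1\}.$$
Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E^\theta f^\theta=\mathbb E^\theta\big[3E_{12}-E_{11}-E_{22}\big]+\mathbb E^\theta\big[f^\theta(E_{12}-2E_{13}-2E_{23}+3E_{34})\big].\tag{11}$$
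In the second term, the diagonal contributions cancel against the derivative of $-|\eta^\theta|^2/2$.

Embeddedness gives $c|u|\le|\eta^\theta(u)|\le|u|$. The proof of Lemma 1 then bounds all moments of the $u_a$, uniformly in $\theta$ and $\sigma\le1$. It also shows that $(u_a)$ converges in law to $(\omega_a-\omega_0)$ as $\sigma\to0$, where $\omega_0,\dots,\omega_4$ are independent standard Gaussians. In this limit $f^\theta$ becomes $f=3u_1u_2-u_1^2-u_2^2$.

Put $\psi_{ab}=(\omega_a-\omega_b)^{2n}$ and $M_n=\mathbb E\psi_{01}=(2n)!/n!$. Divide Eq. (11) by $\sigma^{2n-2}$ and use Eq. (10). Apart from the factor $(-1)^{n-1}\delta/(2n)!$, the first term tends to $-M_n$. The second tends to
$$\mathbb E\big[f\,(-\psi_{01}-\psi_{02}-\psi_{03}+3\psi_{04}-\psi_{12}+2\psi_{13}+2\psi_{23}-3\psi_{34})\big].\tag{12}$$

Regard $f$ as a quadratic form in $\omega\in\mathbb R^5$, with coordinate vectors $e_0,\dots,e_4$. Decomposing $\omega$ along $e_a-e_b$ gives
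$$\mathbb E[f\psi_{ab}]=M_n\big(\mathbb Ef+n\,f(e_a-e_b)\big).$$
The coefficients in Eq. (12) sum to zero. In the order displayed, the values $f(e_a-e_b)$ are $1,1,1,1,-5,-1,-1,0$. So Eq. (12) equals $nM_n$. Integrating over $\theta$ yields
$$\mathbb E_{\gamma(t_1)}R^2-\mathbb E_{\gamma(t_0)}R^2=(-1)^{n-1}\frac{n-1}{n!}\,\delta\,\sigma^{2n}+o(\sigma^{2n}).$$
Ancillarity forces $\delta=0$, which completes the induction.

**Identifying the curve.** All $g_{ab}$ are now constant. The first linear dependence among $\gamma',\gamma'',\dots$ therefore has constant coefficients. Let $\Phi=[\gamma',\dots,\gamma^{(N)}]$ collect the independent derivatives preceding it. Then $\Phi'=\Phi C$ for a constant matrix $C$.

Define $\Omega$ on the column space of $\Phi(0)$ by $\Omega\Phi(0)=\Phi(0)C$, and extend it by zero. Then $\Phi(t)=e^{t\Omega}\Phi(0)$. Since $\Phi^\top\Phi$ is constant, $\Omega$ is skew-symmetric. Boundedness of $\gamma$ forces $\gamma'(0)\perp\ker\Omega$. Integrating gives $\gamma(t)=b+e^{t\Omega}v$. □

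### A.6 Proof of Thm. 3

By Eq. (1), $\sigma^4(\sigma^{-2}-\lambda_j)$ is the $j$-th smallest eigenvalue of $\Sigma$. Fix $m\in\mathcal M^\circ$ and $z\in\mathbb R^D$, and put $x=m+\sigma z$.

**Rescaled covariance.** Choose a chart $y(v)$ with $y(0)=m$ and isometric differential at $0$. For $\nu\in N^i$,
$$\nu\cdot(y(v)-m)=\phi_\nu(v)+O(|v|^{i+1}),\qquad\phi_\nu(v)=\nu\cdot\mathrm{II}_i(v,\dots,v)/i!.$$
As $\nu$ runs through orthonormal bases of $N^1,\dots,N^n$, these forms are linearly independent. Let $\Lambda$ act on $N^i$ as multiplication by $\sigma^i$. By Lemma 1, $\Lambda^{-1}\Sigma\Lambda^{-1}$ tends to the covariance $C_0\succ0$ of the variables $\phi_\nu(z_T+U)$, where $U\sim\mathcal N(0,I_d)$.

Write the block Cholesky factorization $\Lambda^{-1}\Sigma\Lambda^{-1}=L\Xi L^\top$, with $L$ unit lower triangular and $\Xi$ block diagonal. Both factors converge, and $\Lambda L\Lambda^{-1}=I+O(\sigma)$. By the min–max principle, the ordered eigenvalues of $\Sigma$ are $1+O(\sigma)$ times those of $\Lambda\Xi\Lambda$. The limit of the $i$-th block of $\Xi$ is a Schur complement of $C_0$. It is the residual covariance of the degree-$i$ forms after regression on constants and the lower-degree forms.

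**The Schur complements.** We use Cartan's prolongation property (see Ivey & Landsberg, 2003): each partial derivative of a degree-$i$ form $\phi_\nu$ is one of the degree-$(i-1)$ forms. To verify it, let $i\ge2$. The space $O^{i-1}$ has constant dimension near $m$, so $\nu$ extends to a smooth field orthogonal to it. Differentiating gives
$$\partial_a\nu\cdot\partial^\alpha y=-\nu\cdot\partial_a\partial^\alpha y,\qquad1\le|\alpha|\le i-1.$$
Thus $\partial_a\nu\perp O^{i-2}$, and $\partial_a\phi_\nu=-\phi_{\nu'}$, where $\nu'$ is the projection of $\partial_a\nu$ to $N^{i-1}$.

The top Hermite component of $\phi_\nu(z_T+U)$ is
$$(e^{-\Delta/2}\phi_\nu)(U)=(e^{-\Delta/2-z_T\cdot\nabla}\phi_\nu)(z_T+U).$$
It is orthogonal to all polynomials of lower degree. By prolongation, it differs from $\phi_\nu(z_T+U)$ by a combination of constants and lower-degree forms. It is therefore the regression residual. By Hermite orthogonality, these residuals have covariance $B_i$. This proves Eq. (2) pointwise on $\mathcal M^\circ\times\mathbb R^D$.

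**Convergence in $L^2$.** Let $i=n_j$. For unit vectors $\nu\perp O^{i-1}_m$, Taylor's theorem and compactness give $|\nu\cdot(y-m)|\le C|y-m|^i$ for all $y\in\mathcal M$, uniformly in $m$. These vectors span a space of dimension at least $j$. By Lemma 1 and min–max, the $j$-th smallest eigenvalue of $\Sigma$ is at most $C\sigma^{2i}(1+|z|)^{2i}$. Dominated convergence proves Eq. (2). Since $w$ is bounded, it also holds for $Y\sim w\mu$.

**The discrepancy.** Consider the indices $j\le\min(k,r)$ for which $\beta_j$ is not almost everywhere constant. By Eq. (2), the corresponding standardized eigenvalues converge jointly to
$$-\frac{\beta_j(Y)-\mathbb E_\mu\beta_j}{\operatorname{sd}_\mu\beta_j},$$
with $Y\sim\mu$ under the reference and $Y\sim w\mu$ under the shift. By hypothesis, these two joint laws differ.

Every standardized coordinate has second moment at most $1$ under $P_\sigma$, and at most $\max w$ under $Q_{\sigma,w}$. The laws of the full standardized signatures are therefore tight. Along any sequence $\sigma\to0$, a subsequence of the pairs of laws converges weakly to two distinct laws. MMD with a bounded continuous kernel is continuous under weak convergence. The kernel is characteristic, so the limiting discrepancy is positive. □
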